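# Smallest Valid Prediction Sets for the Bayes Label in Partial-Label Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In partial-label learning (PLL), every training instance comes with a set of candidate labels in place of a single class. Fuchs and Kalinke (2025) prune these sets by conformal prediction and prove that their conformal set contains the Bayes label with probability $1-\alpha-O(n^{-\beta/4})$. Their bound needs an empirical risk minimizer over a well-specified class and a Bernstein condition with exponent $\beta\le1$. Its constants cannot be computed, and minimality of the sets is left open.

We construct sets that contain the Bayes label with probability at least $1-\alpha$ for every sample size, base classifier, and class posterior, under any given closed model of the annotation process. We also determine the smallest expected size that such a guarantee permits. Our sets attain it asymptotically for every distribution with atomless features. For uniformly generated candidates, this size is given by a small linear program and is the same as with exact labels. Over classes with Rademacher complexity $O(n^{-1/2})$, we approach it at the minimax rate $n^{-1/4}$. The smallest size can be far above the size $1-\alpha$ of an oracle. Candidate sets pooled from two annotators close this gap. So does annotating $m$ instances a second time, with a remainder that decays exponentially in $m$ and, in general, no faster.

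## 1 Introduction

Annotators often disagree, and automatically collected labels are often ambiguous. Partial-label learning (PLL; Cour et al., 2011; Feng et al., 2020) trains classifiers on such data by attaching a set of candidate labels to each instance. Training becomes easier when implausible candidates are removed, provided that the right label is rarely removed with them.

Fuchs and Kalinke (2025) give such a guarantee for the Bayes label $y^*_x$, the most probable class at $x$. They train a classifier $\hat f$, take the empirical $\alpha$-quantile $t_\alpha$ of its top score on validation data, and keep the labels in
$$C_{\rm FK}(x)=\{y:\hat f_y(x)\ge t_\alpha-\delta\}.\tag{1}$$
Their main result, Theorem 4.4, states that with high probability over the sample,
$$\mathbb P_X\big(y^*_X\in C_{\rm FK}(X)\big)\ge1-\alpha-O(\delta^{-1}n^{-\beta/4}).\tag{2}$$
It assumes that $\hat f$ minimizes the empirical risk over a class containing the true posterior, that a Bernstein condition holds with exponent $\beta\in(0,1]$, and that two posterior masses are bounded below. Through their Appendix C, the proof also uses uniformly generated candidates and a Rademacher complexity of order $n^{-1/2}$. The authors note that the correction in (2) cannot be computed, and they leave the minimality of their sets open.

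This article removes the correction and every assumption on the classifier and the posterior. It then finds the smallest sets for which this is possible. The problem is nontrivial even with exact labels, because the Bayes label is never observed. A label that occurs one time in ten may be a minority everywhere, or it may be the Bayes label on a fifth of the instances.

Our **contributions** are the following.

- *Validity and minimality.* For any annotation model, we obtain (2) without a correction, using sets that are asymptotically as small as any valid sets can be (Theorems 4.1 and 4.3).
- *Explicit solution.* For the model of Fuchs and Kalinke, we give a polynomial-time method with a minimax-optimal rate of convergence (Theorem 4.5).
- *Value of disagreement.* Pooled candidate sets can permit smaller valid sets than exact labels do (Theorem 4.6). A few second annotations have the same effect (Theorem 4.7).

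**Structure of the paper.** Section 2 fixes the setting, Section 3 reviews earlier work, Section 4 presents the results, and Section 5 works through an example. Appendix A contains the proofs. Appendices B and C hold auxiliary and external results.

## 2 Notations

Let $\mathcal X=\mathbb R^d$ and $\mathcal Y=[k]$ with $k\ge3$. We write $\Delta(A)$ for the probability vectors on a finite set $A$ and $e_y$ for the $y$-th unit vector. An instance has features $X$, a hidden label $Y$, and an observed annotation $S$ in a finite set $\mathcal O$. In PLL, $\mathcal O$ consists of the nonempty subsets of $\mathcal Y$.

The posterior is $f^*_y(x)=\mathbb P(Y=y\mid X=x)$, and the Bayes label $y^*_x$ is any measurable choice of a maximizer. Let $\mu(x)\in\Delta(\mathcal O)$ be the law of $S$ given $X=x$. The dataset $\mathcal D$ consists of $n$ independent copies of $(X,S)$. We split it into a training set $\mathcal D_t$ and a validation set $\mathcal D_v$ of size $m$.

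An *annotation model* is a nonempty closed set $\mathcal M\subseteq\Delta(\mathcal O)\times\mathcal Y$. It lists the annotation laws that can accompany each Bayes label. A distribution $P$ in the model consists of any law $P_X$ and any measurable map $x\mapsto(\mu(x),y^*_x)\in\mathcal M$.

For example, every closed set $\mathcal T$ of Markov kernels from $\mathcal Y$ to $\mathcal O$ gives the model
$$\mathcal M=\{(Tq,y):T\in\mathcal T,\ q\in\Delta(\mathcal Y),\ q_y=\max\nolimits_jq_j\}.\tag{3}$$
Here the kernel may be unknown and may vary with $x$, and the posterior need not be identifiable. By Theorem C.1, every measurable map into (3) comes from a measurable choice of kernel and posterior.

We call (3) a *constant-rate model* if every $T\in\mathcal T$ always includes the true label and includes each other label with the same known probability $\gamma<1$. In this case, put
$$b=\frac1{1-\gamma},\qquad Z_y(S)=\frac{\mathbf 1\{y\in S\}-\gamma}{1-\gamma},\qquad\text{so that}\qquad\mathbb E[Z(S)\mid X]=f^*(X).$$
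Exact labels have $\gamma=0$. The uniform model behind (2) has $\gamma=(2^{k-2}-1)/(2^{k-1}-1)$.

A set predictor $C$, which may depend on $\mathcal D$ and on independent randomness, is *valid* at level $\alpha\in(0,1)$ if
$$\mathbb P\big(y^*_X\in C(X)\big)\ge1-\alpha\qquad\text{for every }P\text{ in the model}.\tag{4}$$
As in (2), $X$ is a fresh instance. The *size* of $C$ is $\mathbb E|C(X)|$. It is at least $1-\alpha$ for a valid predictor, and an oracle that knows $y^*_x$ attains this value.

## 3 Existing Work

### 3.1 Partial-Label Learning

Cour et al. (2011) study learning under a bound on how often a false label accompanies the true one. Feng et al. (2020) introduce the uniform model and prove the risk bound on which (2) rests. Linear corrections such as $Z$ are standard (Cid-Sueiro, 2012).

### 3.2 Set-Valued Predictions

**Covering the realized label.** The smallest sets that cover $Y$ threshold the posterior (Sadinle et al., 2019). With partial labels, Javanmardi et al. (2023) cover $Y$ by calibrating on the worst candidate. Cauchois et al. (2022) show that large sets are unavoidable when only $Y\in S$ is known. Siahkali et al. (2026) analyze calibration on pseudo-labels under distribution shift.

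**Covering a feature of the conditional law.** Barber (2020) is the closest in method. For binary labels and atomless features, she bounds the length of distribution-free intervals for $f^*_1(X)$ from below and approximately attains the bound. Medarametla and Candès (2021) cover a conditional median by running conformal prediction at level $\alpha/2$. With two classes, the Bayes label is such a median. Repeated responses circumvent Barber's bound (Lee and Barber, 2021; Johnson et al., 2024). Fuentes-Vicente et al. (2026) cover an optimal treatment, under conditions on the scores of that unobserved target. To our knowledge, the smallest size under (4) has not been determined, even with exact labels.

## 4 PLL with Certified Sets

Section 4.1 bounds the size of every valid predictor from below. Sections 4.2 and 4.3 attain this bound, and Section 4.4 evaluates it in concrete models. Section 4.5 treats second annotations. Sections 4.6 and 4.7 discuss runtime and the relation to (2).

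### 4.1 The Smallest Valid Size

Instances that a finite sample cannot tell apart may have different Bayes labels. The sample reveals only their average annotation law $\nu$. The Bayes-label frequencies compatible with $\nu$ form the compact convex set
$$\Pi(\nu)=\Big\{\pi\in\Delta(\mathcal Y):(\nu,\pi)\in\operatorname{conv}\{(\nu',e_y):(\nu',y)\in\mathcal M\}\Big\}.$$
It is nonempty for $\nu$ in $K=\operatorname{conv}\{\nu':(\nu',y)\in\mathcal M\}$. For $\nu\in K$ and $t>0$, define
$$V_t(\nu)=\max_{\pi\in\Pi(\nu)}\sum_{y}\min\{\pi_y,t\},\qquad L_\alpha(P)=\sup_{t>0}\frac{\mathbb E\,V_t(\mu(X))-\alpha}{t}.\tag{5}$$
Taking $t=1$ shows that $L_\alpha(P)\ge1-\alpha$.

**Theorem 4.1.** *Let $C$ be valid for an annotation model $\mathcal M$, at any sample size. For every $P$ in the model with atomless $P_X$,*
$$\mathbb E|C(X)|\ge L_\alpha(P).$$

The bound holds at each individual distribution. Its condition on $P_X$ follows from the density assumption of Fuchs and Kalinke.

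### 4.2 Certifying Exclusions

Suppose that label $y$ is excluded with probability $u_y$, so that the expected number of retained labels is $s(u)=\sum_y(1-u_y)$. We call $(u,g)\in[0,1]^k\times\mathbb R^{\mathcal O}$ a *certificate* if
$$u_y\le\langle g,\nu\rangle\qquad\text{for all }(\nu,y)\in\mathcal M.\tag{6}$$
The mean of the observable quantity $g(S)$ then bounds the probability of excluding the Bayes label, whichever label that is. Let $\mathcal G$ be the set of certificates, and let $\mathcal G_B$ be the compact subset with $\|g\|_\infty\le B$. The next lemma shows that certificates lose nothing against (5).

**Lemma 4.2.** *For all $\nu\in K$ and $t>0$,*
$$V_t(\nu)=\inf_{(u,g)\in\mathcal G}\{t\,s(u)+\langle g,\nu\rangle\}.$$

Algorithm 1 below uses an estimate $\hat\mu$ of $\mu$ to propose certificates and checks their means on the validation set. This gives our main result.

**Theorem 4.3.** *Fix any annotation model and $\alpha,\zeta\in(0,1)$. Let $C$ be the output of Algorithm 1 with its default families.*

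*(i) For every sample size and every estimator $\hat\mu$, the predictor $C$ is valid. Moreover, for every $P$ in the model, with probability at least $1-\zeta$,*
$$\mathbb P\big(y^*_X\in C(X)\mid\mathcal D\big)\ge1-\alpha.$$

*(ii) If $m\to\infty$ and $\mathbb E\|\hat\mu(X)-\mu(X)\|_1\to0$, then $\limsup\mathbb E|C(X)|\le L_\alpha(P)$.*

*(iii) With $m=\lfloor n/2\rfloor$, a single choice of estimator gives $\mathbb E|C(X)|\to L_\alpha(P)$ for every $P$ in the model with atomless $P_X$.*

Part (i) has the form of (2), with no correction. A poor estimator can enlarge the sets but cannot break the guarantee. By Theorem 4.1, no valid predictor has a smaller limit in (iii) at any of these distributions.

*Remark.* A predictor with only the conditional guarantee in (i) is valid at level $\alpha+\zeta$. Since $V_t\le kt$, only $t\ge\alpha/k$ matters in (5). The size of such a predictor is therefore still at least $L_\alpha(P)-k\zeta/\alpha$.

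### 4.3 Proposed Algorithm

A *rule* is a measurable map that assigns a certificate $(u(x),g(x,\cdot))$ to each $x$.

> **Algorithm 1: Certified Candidate Cleaning**
>
> **Input:** $\mathcal D_t$, $\mathcal D_v$, $\alpha$, $\zeta$, a number $B\ge1$, and finitely many compact families $\mathcal F\subseteq\mathcal G_B$ that contain $(0,0)$. The default families are $\mathcal G_1,\dots,\mathcal G_B$ with $B=\lceil m^{1/4}\rceil$.
>
> 1. Fit any measurable $\hat\mu:\mathcal X\to K$ on $\mathcal D_t$.
> 2. For each family $\mathcal F$ and each $\lambda_j=jk/(\alpha m)$, $j=0,\dots,m$, form the rule that minimizes $s(u)+\lambda_j\langle g,\hat\mu(x)\rangle$ over $\mathcal F$ at every $x$. Add the constant rule $(0,0)$. Denote the rules by $(u^r,g^r)$, $r\in[R]$.
> 3. Let $\hat s_r$ and $\hat c_r$ be the averages of $s(u^r(X_i))$ and $g^r(X_i,S_i)$ over $\mathcal D_v$. Put $w=B\sqrt{2\log(2R/\zeta)/m}$.
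> 4. If $w>\alpha$, return $C\equiv\mathcal Y$. Otherwise, let $\hat\omega\in\Delta([R])$ minimize $\sum_r\omega_r\hat s_r$ subject to $\sum_r\omega_r\hat c_r\le\alpha-w$.
> 5. Return $C(x)=\{y:\sum_r\hat\omega_ru^r_y(x)\le U\}$, where $U$ is uniform on $(0,1)$.

Theorem C.1 provides measurable minimizers, and the constant rule makes step 4 feasible. For a family $\mathcal F$, write
$$W^{\mathcal F}_\lambda(\nu)=\min_{(u,g)\in\mathcal F}\{s(u)+\lambda\langle g,\nu\rangle\},\qquad L^{\mathcal F}=\max_{0\le\lambda\le k/\alpha}\big\{\mathbb E\,W^{\mathcal F}_\lambda(\mu(X))-\lambda\alpha\big\},$$
$$\varepsilon_{\mathcal F}=\mathbb E_X\max_{(u,g)\in\mathcal F}|\langle g,\hat\mu(X)-\mu(X)\rangle|.$$

**Lemma 4.4.** *For any choice of families, Algorithm 1 satisfies Theorem 4.3 (i). For each family $\mathcal F$ that it uses,*
$$\mathbb E|C(X)|\le L^{\mathcal F}+\frac k\alpha\big(2\,\mathbb E\varepsilon_{\mathcal F}+4w\big).$$

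### 4.4 Explicit Models

In a constant-rate model, consider the pairs $(u,\ell)\in[0,1]^k\times[0,k]^k$ with
$$u_y\le\frac1{|A|}\sum_{j\in A}\ell_j\qquad\text{whenever }y\in A\subseteq\mathcal Y.\tag{7}$$
Let $\mathcal G_{\rm LP}$ consist of the corresponding pairs $(u,g)$ with $g(S)=\langle\ell,Z(S)\rangle$. Given a PLL classifier $\hat f:\mathcal X\to\Delta(\mathcal Y)$, put $\hat\mu=T\hat f$ for any $T\in\mathcal T$. Step 2 then minimizes $s(u)+\lambda_j\langle\ell,\hat f(x)\rangle$ subject to (7).

We say that a class $\mathcal H$ of posteriors has *Rademacher constant* $C_{\mathcal H}$ if each coordinate class $\{f_y:f\in\mathcal H\}$ has empirical Rademacher complexity at most $C_{\mathcal H}/\sqrt j$ on every sample of every size $j$.

**Theorem 4.5.** *Consider a constant-rate model.*

*(i) We have*
$$V_t(\mu(x))=\min\{t\,s(u)+\langle\ell,f^*(x)\rangle:(u,\ell)\text{ satisfies (7)}\}.\tag{8}$$
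*Hence $L_\alpha(P)$ is the same as with exact labels.*

*(ii) Run Algorithm 1 with the single family $\mathcal G_{\rm LP}$ and $B=k^2b$. For any classifier $\hat f$, both guarantees of Theorem 4.3 (i) hold for $y^*_X$ and also for $Y$, and*
$$\mathbb E|C(X)|\le L_\alpha(P)+\frac{k^2}\alpha\,\mathbb E\|\hat f(X)-f^*(X)\|_1+\frac{4k^3b}\alpha\sqrt{\frac{2\log(2(m+2)/\zeta)}m}.$$

*(iii) Let $f^*$ lie in a class $\mathcal H$ with Rademacher constant $C_{\mathcal H}$. Let $\hat f$ be a measurable least-squares fit of $Z(S)$ over $\mathcal H$ on $\mathcal D_t$, and let $m=\lfloor n/2\rfloor$. For fixed $k,\gamma,\alpha,\zeta,C_{\mathcal H}$, the predictor in (ii) satisfies*
$$\mathbb E|C(X)|-L_\alpha(P)=O(n^{-1/4}).$$
*Conversely, let $\alpha\le1/16$ and $n\ge1$. There is a class $\mathcal H$ with Rademacher constant $1$ such that every valid predictor has $\mathbb E|C(X)|-L_\alpha(P)\ge2\alpha^{3/2}n^{-1/4}$ for some $P$ with $f^*\in\mathcal H$ and atomless $P_X$.*

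By (ii), the cleaned candidate set $S\cap C(X)$ of a fresh instance also keeps its true label with probability at least $1-\alpha$.

The ties permitted in (3) are immaterial. Replacing $f^*(x)$ by $(1-\epsilon)f^*(x)+\epsilon e_{y^*_x}$ removes them and changes the law of $\mathcal D$ by at most $n\epsilon$ in total variation. Validity for all posteriors without ties thus implies (4).

The next theorem evaluates (5) in two further models. Theorem 4.3 supplies predictors that attain both values.

**Theorem 4.6.** *(i) Suppose that false labels enter $S$ independently with a common, unknown probability $\gamma(x)\in[0,\bar\gamma]$, where $\bar\gamma<1$. Then (8) still holds.*

*(ii) Suppose that $S=\{Y_1,\dots,Y_J\}$ pools the labels of a known number $J\ge2$ of annotators, drawn independently from $f^*(X)$. If the Bayes label is almost surely unique, then $L_\alpha(P)=1-\alpha$.*

An unknown instance-dependent rate therefore costs nothing in the limit. Pooled candidate sets allow the oracle size, which exact labels in general do not (Section 5).

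### 4.5 Second Annotations

We return to a constant-rate model. Suppose that each of the $m$ validation instances receives two candidate sets $S_i,S_i'$. Given $X_i$, they are independent with law $\mu(X_i)$, so each comes from its own draw of the label. Training instances keep a single annotation.

Fix $\delta\in(0,1]$ and let
$$\Gamma_\delta(x)=\{y:\hat f_y(x)\ge\max\nolimits_j\hat f_j(x)-\delta\},$$
$$\bar G=\frac2{m\delta^2}\sum_{i=1}^m\big\langle Z(S_i)-\hat f(X_i),\,Z(S_i')-\hat f(X_i)\big\rangle,$$
$$B_\delta=\frac{2kb^2}{\delta^2},\qquad\eta=2B_\delta\exp\Big(-\frac{m\alpha^2}{32B_\delta^2}\Big).$$
If $\eta>\alpha/2$ or $\bar G>\alpha-\eta$, output $\mathcal Y$. Otherwise, output $\emptyset$ with probability $\min\{1,\alpha-\eta-\bar G\}$, and $\Gamma_\delta(x)$ with the remaining probability. Write $\operatorname{gap}(x)$ for the difference between the two largest entries of $f^*(x)$.

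**Theorem 4.7.** *Let $\alpha<1/2$.*

*(i) This predictor is valid for every classifier $\hat f$, and*
$$\mathbb E|C(X)|\le1-\alpha+k\,\mathbb P(\operatorname{gap}(X)\le2\delta)+\frac{10k}{\alpha\delta^2}\,\mathbb E\|\hat f(X)-f^*(X)\|_2^2+\frac{4k\eta}\alpha.$$

*(ii) Let $P_X$ be atomless and $f^*\equiv(2/3,1/3,0,\dots,0)$, with a fixed kernel. Every valid predictor that uses $m$ doubly annotated instances and any number of singly annotated ones satisfies*
$$\mathbb E|C(X)|\ge1-\alpha+(1-2\alpha)2^{-m}.$$

Suppose that the gap is bounded away from zero and the classifier is accurate enough. Then $O(\log(1/\epsilon))$ second annotations bring the size within $\epsilon$ of the oracle size, and by (ii) this order is necessary. No term of order $m^{-1/2}$ appears, because $\bar G$ enters linearly and its fluctuations cancel in (4).

### 4.6 Runtime Complexity

The constraints (7) are equivalent to $\sum_{j\ne y}(u_y-\ell_j)_+\le\ell_y-u_y$ for all $y$. With $\mathcal G_{\rm LP}$, Algorithm 1 therefore solves $O(m^2)$ linear programs with $O(k^2)$ variables and constraints each. A basic solution of step 4 mixes at most two rules, so a prediction needs two further programs. For a general model, certificates have $|\mathcal O|$ entries, and we make no efficiency claim. We have not optimized the dependence of our bounds on $k$.

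### 4.7 Placement regarding Related Work

Our sets differ from (1). For that set itself, a short argument already sharpens (2). As in Fuchs and Kalinke, let $t_\alpha=\sup\{t:\hat F(t)\le\alpha\}$, where $\hat F$ is the empirical distribution function of the top score on $\mathcal D_v$. Let $\mathcal R(\hat f)=\mathbb E_X\operatorname{KL}(f^*(X)\,\|\,\hat f(X))$ be the excess log-loss.

**Proposition 4.8.** *For any $\hat f$ trained on $\mathcal D_t$ and any $\delta>0$, with probability at least $1-\zeta$,*
$$\mathbb P_X\big(y^*_X\notin C_{\rm FK}(X)\big)\le\alpha+\sqrt{\frac{\log(2/\zeta)}{2m}}+\frac{2\mathcal R(\hat f)}{\delta^2}.$$

The proof of (2) uses $\mathcal R(\hat f)=O(n^{-1/2})$. Under that bound and with $m\asymp n$, the correction improves from $\delta^{-1}n^{-\beta/4}$ to $\delta^{-2}n^{-1/2}$, without the Bernstein and posterior-mass conditions. A trusted bound on $\mathcal R(\hat f)$ can justify sets smaller than $L_\alpha(P)$. Theorem 4.1 concerns predictors whose validity does not depend on such a bound.

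Several of our tools are borrowed. Lemma B.1 adapts the mixture argument of Barber (2020). Lemma 4.2 is a concavification argument of the kind used in Bayesian persuasion (Kamenica and Gentzkow, 2011). Ji et al. (2023) use estimated dual variables to obtain validity under misspecification in causal inference. Step 4 of Algorithm 1 follows the principle of Angelopoulos et al. (2021). The smallest average in (7) is the adjustment that Vovk and Wang (2021) apply to e-values. Estimating a squared error from repeated responses, as $\bar G$ does, follows Lee and Barber (2021) and Johnson et al. (2024).

## 5 Example

Let $k=3$ and $\alpha=0.1$, let $P_X$ be atomless, and let $f^*\equiv(0.92,0.06,0.02)$. The pair $u=(0,\frac12,1)$, $\ell=(0,1,2)$ satisfies (7), with $s(u)=1.5$ and $\langle\ell,f^*\rangle=0.1$. Hence $L_\alpha(P)\le1.5$ in every constant-rate model. Conversely,
$$f^*=0.86\,(1,0,0)+0.08\,(\tfrac12,\tfrac12,0)+0.06\,(\tfrac13,\tfrac13,\tfrac13)$$
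shows that $(0.86,0.08,0.06)\in\Pi(\mu(x))$. With $t=0.08$, this gives $L_{\alpha'}(P)\ge(0.22-\alpha')/0.08$ for every $\alpha'$, which equals $1.5$ at $\alpha'=0.1$.

| Target | Annotation | Smallest limiting size |
|---|---|---|
| Realized label | Exact label | $45/46$ |
| Bayes label | Exact label or uniform candidates | $1.5$ |
| Bayes label | Pooled labels of two annotators | $0.9$ |

If $\hat f$ is consistent at this distribution and $0<\delta\le1/2$, the size of $C_{\rm FK}$ tends to $1$. By Theorem 4.1, its worst-case miscoverage over all posteriors is then at least $0.14-o(1)$. A restriction on the posterior is thus indispensable for the set (1).

## Appendix A: Proofs

### A.1 Proof of Theorem 4.1

Fix $t>0$. By Carathéodory's theorem, $V_t(\nu)$ is the maximum of a continuous function over lists of $|\mathcal O|+k$ weighted points of $\mathcal M$ whose first components average to $\nu$. Theorem C.1 gives a maximizing list that is Borel in $\nu$. In particular, $V_t$ is Borel.

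Drawing a point from the list for $\mu(x)$ defines a measurable map $\phi:\mathcal X\times[0,1]\to\mathcal M$. For uniform $\xi$, the first component of $\phi(x,\xi)$ has mean $\mu(x)$. The second has a law $\pi(x)$ that attains $V_t(\mu(x))$.

In the mixed experiment of Lemma B.1, the dataset has the same law as under $P$. Given $X$, the test label has law $\pi(X)$ and is independent of the dataset. Let $\bar u_y(x)$ be the probability under $P$ that $y\notin C(x)$. The lemma yields
$$\mathbb E\sum_y\pi_y(X)\bar u_y(X)\le\alpha.\tag{9}$$
Therefore,
$$t\,\mathbb E|C(X)|+\alpha\overset{(a)}\ge\mathbb E\sum_y\big[t(1-\bar u_y(X))+\pi_y(X)\bar u_y(X)\big]\overset{(b)}\ge\mathbb E\,V_t(\mu(X)),$$
where (a) is (9), and (b) holds because an average of $t$ and $\pi_y(X)$ is at least their minimum. Rearranging and taking the supremum over $t$ proves the claim. ∎

### A.2 Proof of Lemma 4.2

Let $(u,g)\in\mathcal G$ and $\pi\in\Pi(\nu)$. Averaging (6) gives $\langle g,\nu\rangle\ge\langle\pi,u\rangle$. Hence $t\,s(u)+\langle g,\nu\rangle\ge\sum_y\min\{\pi_y,t\}$, and the infimum is at least $V_t(\nu)$.

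For the converse, the minimax theorem for bi-affine functions on compact convex sets gives
$$V_t(\nu)=\max_{\pi\in\Pi(\nu)}\min_{u\in[0,1]^k}\{t\,s(u)+\langle\pi,u\rangle\}=\min_{u\in[0,1]^k}\Big\{t\,s(u)+\max_{\pi\in\Pi(\nu)}\langle\pi,u\rangle\Big\}.$$
Fix a minimizer $u$, let $\psi$ be the inner maximum, and let $\epsilon>0$. The compact convex set $E=\operatorname{conv}\{(\nu',u_y):(\nu',y)\in\mathcal M\}$ contains $(\nu,\psi)$ but not $(\nu,\psi+\epsilon)$. Strict separation gives $a\in\mathbb R^{\mathcal O}$ and $a_0,c\in\mathbb R$ with
$$\langle a,\nu'\rangle+a_0z\le c<\langle a,\nu\rangle+a_0(\psi+\epsilon)\qquad\text{for all }(\nu',z)\in E.$$
Inserting $(\nu,\psi)$ shows that $a_0>0$. Then $g=(c\mathbf 1-a)/a_0$ satisfies (6) and $\langle g,\nu\rangle<\psi+\epsilon$. Let $\epsilon\to0$. ∎

### A.3 Proof of Lemma 4.4

If $w>\alpha$, all claims are immediate, since $C\equiv\mathcal Y$ and $L^{\mathcal F}\ge0$. Assume $w\le\alpha$ and condition on $\mathcal D_t$.

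Let $s_r$ and $c_r$ be the means of $\hat s_r$ and $\hat c_r$. A subscript $\omega$ denotes the $\omega$-weighted average over the rules. Put $D_s=\max_r|\hat s_r-s_r|$ and $D_c=\max_r|\hat c_r-c_r|$. Theorem C.2 gives
$$\mathbb P(D_c>w)\le\zeta,\qquad\mathbb ED_c\le w,\qquad\mathbb ED_s\le kw.\tag{10}$$

**Step 1: validity.** Since $(\mu(x),y^*_x)\in\mathcal M$, condition (6) implies
$$\mathbb P(y^*_X\notin C(X)\mid\mathcal D)=\sum_r\hat\omega_r\,\mathbb E_Xu^r_{y^*_X}(X)\le c_{\hat\omega}\le\alpha-w+D_c.\tag{11}$$
Both guarantees follow from (10).

**Step 2: a good mixture.** Write $\varepsilon=\varepsilon_{\mathcal F}$ and $W=W^{\mathcal F}$. We construct weights $\omega$, independent of $\mathcal D_v$, with
$$c_\omega\le\alpha+\varepsilon,\qquad s_\omega\le L^{\mathcal F}+\frac km+\frac{k\varepsilon}\alpha.\tag{12}$$
Index the rules from $\mathcal F$ by $j$, and let $\tilde c_j=\mathbb E_X\langle g^j(X,\cdot),\hat\mu(X)\rangle$. Then $|c_j-\tilde c_j|\le\varepsilon$. Comparison with $(0,0)$ gives $\lambda_m\tilde c_m\le k$, that is, $\tilde c_m\le\alpha$.

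Let $j$ be the first index with $\tilde c_j\le\alpha$. If $j=0$, this rule alone satisfies (12), because $W_0$ is constant. Otherwise, let $\omega$ mix rules $j-1$ and $j$ so that $\tilde c_\omega=\alpha$. By (6), $\langle g,\nu\rangle\ge0$ on $K$ for every certificate, so $W_\lambda$ is nondecreasing in $\lambda$. For $i\in\{j-1,j\}$, this gives
$$s_i+\lambda_{j-1}\tilde c_i\le\mathbb E_XW_{\lambda_j}(\hat\mu(X))\le\mathbb E_XW_{\lambda_j}(\mu(X))+\lambda_j\varepsilon\le L^{\mathcal F}+\lambda_j\alpha+\frac{k\varepsilon}\alpha.$$
Averaging with $\omega$ and using $(\lambda_j-\lambda_{j-1})\alpha=k/m$ proves (12).

**Step 3: the selected mixture.** Let $\rho=(\alpha-w)/(\alpha+\varepsilon+D_c)\in[0,1]$. Giving weight $\rho$ to $\omega$ and weight $1-\rho$ to the constant rule is feasible in step 4. Hence
$$s_{\hat\omega}\le\hat s_{\hat\omega}+D_s\le\hat s_\omega+k(1-\rho)+D_s\le\hat s_\omega+\frac k\alpha(\varepsilon+D_c+w)+D_s.$$
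Take expectations and apply (10), (12), and $1/m\le w$. ∎

### A.4 Proof of Theorem 4.3

Part (i) is contained in Lemma 4.4.

**Proof of (ii).** For the default families, $R=O(m^{5/4})$, so $w\to0$. Fix an integer $i\ge1$. The family $\mathcal G_i$ is used for all large $m$, and $\varepsilon_{\mathcal G_i}\le i\,\mathbb E_X\|\hat\mu(X)-\mu(X)\|_1$. Lemma 4.4 gives $\limsup\mathbb E|C(X)|\le L^{\mathcal G_i}$.

It remains to bound $a=\inf_iL^{\mathcal G_i}$. The functions
$$F_i(\lambda)=\mathbb E\,W^{\mathcal G_i}_\lambda(\mu(X))-\lambda\alpha$$
are continuous on $[0,k/\alpha]$ and nonincreasing in $i$. The sets $\{F_i\ge a\}$ are thus nonempty, compact, and nested, so they share a point $\lambda$.

If $\lambda=0$, the certificate $(\mathbf 1,\mathbf 1)$ shows that $a\le0$. If $\lambda>0$, use $0\le W^{\mathcal G_i}_\lambda\le k$, dominated convergence, and Lemma 4.2 to obtain
$$a\le\lim_iF_i(\lambda)=\lambda\big(\mathbb E\,V_{1/\lambda}(\mu(X))-\alpha\big)\le L_\alpha(P).$$

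**Proof of (iii).** Estimate each coordinate of $\mu$ by Theorem C.3 and project the result onto $K$. The projection does not increase the Euclidean distance to $\mu(x)\in K$. Thus (ii) applies to every $P$, and Theorem 4.1 gives the matching lower bound. ∎

### A.5 Proof of Theorem 4.5

**Proof of (i).** A probability vector $q$ is a mixture of the uniform distributions on its nonempty level sets $\{j:q_j>z\}$, $z\ge0$. If $q_y$ is maximal, all these sets contain $y$. Hence (7) implies $u_y\le\langle\ell,q\rangle=\langle g,Tq\rangle$ for every $T\in\mathcal T$. Since $|Z_j|\le b$, we obtain $\mathcal G_{\rm LP}\subseteq\mathcal G_{k^2b}$.

Conversely, let $\mu(x)=Tf^*(x)$ and $(u,g)\in\mathcal G$. Put $\ell_j=\langle g,Te_j\rangle$. Applying (6) to the uniform posterior on $A$ gives the inequalities in (7), and in particular $\ell\ge0$. Truncating $\ell$ at $k$ preserves them, because a set with a truncated entry has average at least $k/|A|\ge1$. After truncation, $\langle\ell,f^*(x)\rangle\le\langle g,\mu(x)\rangle$. Lemma 4.2 now gives (8).

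**Proof of (ii).** Part (i) and the pair $u=\ell=\mathbf 1$, which covers $\lambda=0$, give $L^{\mathcal G_{\rm LP}}\le L_\alpha(P)$. The entries of $\hat f-f^*$ sum to zero and $\ell\in[0,k]^k$, so
$$\varepsilon_{\mathcal G_{\rm LP}}\le\frac k2\,\mathbb E_X\|\hat f(X)-f^*(X)\|_1.$$
Apply Lemma 4.4 with $R=m+2$. Finally, (7) with $A=\{y\}$ gives $u\le\ell$. Hence $\mathbb P(Y\notin C(X)\mid\mathcal D)\le c_{\hat\omega}$, and the argument in (11) also applies to $Y$.

**Upper bound in (iii).** The excess risk of $f$ for the loss $\|f(X)-Z(S)\|_2^2$ equals $\mathbb E\|f(X)-f^*(X)\|_2^2$. Each of the $k$ summands of this loss is $2b$-Lipschitz in $f_y(X)\in[0,1]$. Theorem C.4 gives
$$\mathbb E\|\hat f(X)-f^*(X)\|_2^2\le\frac{4kb\,C_{\mathcal H}}{\sqrt{n-m}}.$$
The claim follows from (ii) and the Cauchy–Schwarz inequality.

**Lower bound in (iii).** We use a hypercube of posteriors, as in Assouad's method (Tsybakov, 2009). Put
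$$N=\Big\lceil\frac{\sqrt n}{4\alpha}\Big\rceil\le\frac{\sqrt n}{2\alpha},\qquad a=\frac1{16\sqrt N}\le\frac1{32},\qquad\tau=\frac14-2a.$$
Fix one kernel. Let $X$ be uniform on $[0,1]^d$, and divide this cube into $N$ pairs of cells, all of equal volume. A vector $\sigma\in\{\pm1\}^N$ marks one cell of each pair as low and the other as high. Set $f^\sigma_2=\frac18-a$ on low cells, $f^\sigma_2=\frac18+a$ on high cells, and $f^\sigma_1=1-f^\sigma_2$.

On $j$ points, of which $j_i$ lie in pair $i$, each coordinate class has Rademacher complexity at most $\frac aj\sum_i\sqrt{j_i}\le a\sqrt{N/j}\le1/\sqrt j$.

*Step 1: the optimal size.* Let $u_1=\ell_1=0$. Let $u_2=2\alpha/\tau\le1$ on low cells and $u_2=0$ on high cells, with $\ell_2=2u_2$. For $y\ge3$, let $u_y=1$ and $\ell_y=k$. This choice satisfies (7), with $\mathbb E\langle\ell,f^\sigma\rangle=\alpha$ and $\mathbb E\,s(u)=2-\alpha/\tau$. By (5) and (8),
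$$L_\alpha(P_\sigma)\le2-\frac\alpha\tau\le2-4\alpha(1+8a).\tag{13}$$

*Step 2: what validity requires.* Let $C$ be valid. Averaging over a uniform $\sigma$, define
$$v_1=\mathbb P(1\notin C(X)),\qquad v_-=\mathbb P(2\notin C(X),\ X\text{ low}),\qquad v_+=\mathbb P(2\notin C(X),\ X\text{ high}),$$
and $v=v_1+v_-+v_+$. The average size of $C$ is at least $2-v$.

The posterior $f^\sigma$ mixes $(e_1+e_2)/2$, with weight $2f_2^\sigma$, and $e_1$. So (9) holds with $\pi_2=2f^\sigma_2$ and $\pi_1=1-\pi_2$. Here $\pi_2$ equals $\tau$ on low cells and $\tau+4a$ on high cells, and $\pi_1\ge\tau+4a$. Thus
$$\alpha\ge\tau v+4a(v-v_-).\tag{14}$$

*Step 3: low and high cells look alike.* Let $\sigma$ and $\sigma'$ differ in one coordinate. We use data processing and the bound $\operatorname{KL}(\mathrm{Ber}(p)\|\mathrm{Ber}(q))\le(p-q)^2/(q(1-q))$, where $q(1-q)\ge1/16$ in our case. The divergence between the two laws of $\mathcal D$ is then at most $64na^2/N\le4\alpha^2$. By Pinsker's inequality, their total variation distance is at most $2\alpha$.

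For each $x$, pair every $\sigma$ with the vector that switches the cell of $x$ between low and high. Averaging over these pairs and integrating over $x$ gives $v_--v_+\le\alpha$. Consequently,
$$2(v-v_-)=v+v_1+v_+-v_-\ge v-\alpha.$$
Now (14) yields $\alpha\ge v/4-2a\alpha$, that is, $v\le4\alpha(1+2a)$. By (13), the average excess size is at least
$$24\alpha a=\frac{3\alpha}{2\sqrt N}\ge2\alpha^{3/2}n^{-1/4}.$$
Some $\sigma$ attains at least the average. ∎

### A.6 Proof of Theorem 4.6

In both parts, fix $x$ and write $\mu(x)$ as a finite mixture of laws from the model. Expectations below refer to the mixing weights.

**Proof of (i).** Under a component with rate $\gamma'$, the count $|S|-1$ is binomial with parameters $k-1\ge2$ and $\gamma'$. Comparing its first two factorial moments gives $\mathbb E\gamma'=\gamma(x)$ and $\mathbb E\gamma'^2=\gamma(x)^2$. Hence every component of positive weight has rate $\gamma(x)$. The set $\Pi(\mu(x))$ is therefore the same as when this rate is known, and Theorem 4.5 (i) applies.

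**Proof of (ii).** Let $p=f^*(x)$. Under a component with posterior $q$, the event $S=\{y\}$ has probability $q_y^J$. Thus $\mathbb Eq_y^J=p_y^J$, and Jensen's inequality gives $\mathbb Eq_y\le p_y$. Both sides sum to one over $y$, so equality holds for every $y$. Strict convexity of $z\mapsto z^J$ on $[0,1]$ forces $q=p$ for every component of positive weight.

If $p$ has a unique maximizer, then $\Pi(\mu(x))=\{e_{y^*_x}\}$ and $V_t(\mu(x))=\min\{1,t\}$. The supremum in (5) is then $1-\alpha$. ∎

### A.7 Proof of Theorem 4.7

**Proof of (i).** Condition on $\mathcal D_t$ and put
$$c=\frac2{\delta^2}\,\mathbb E_X\|\hat f(X)-f^*(X)\|_2^2,\qquad\bar s=\mathbb E_X|\Gamma_\delta(X)|\ge1,\qquad a=\alpha-\eta.$$
Lemma B.2 and Markov's inequality give
$$\mathbb P_X(y^*_X\notin\Gamma_\delta(X))\le c,\qquad\bar s\le1+k\,\mathbb P(\operatorname{gap}(X)\le2\delta)+kc.\tag{15}$$
The two annotations are conditionally independent, so $\mathbb E\bar G=c$. Since $|Z_y-\hat f_y|\le b$, the statistic $\bar G$ is an average of independent variables in $[-B_\delta,B_\delta]$. By Theorem C.2, the event $E=\{|\bar G-c|\le\alpha/4\}$ satisfies $\mathbb P(E^c)\le\eta/B_\delta$.

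*Validity.* We may assume $\eta\le\alpha/2$, so that $a\ge\alpha/2$. Given the data, the miscoverage is zero if $\bar G>a$. Otherwise it is at most $a-\bar G+c$, by (15). Its expectation is therefore at most
$$\mathbb E(a-\bar G+c)_+=a+\mathbb E(\bar G-c-a)_+\le a+B_\delta\,\mathbb P(E^c)\le\alpha.$$

*Size.* Suppose first that $c\le\alpha/4$ and $\eta\le\alpha/2$. On $E$ we have $a-\bar G\in[0,1]$, and the conditional size is
$$(1-a+\bar G)\,\bar s\le\bar s-a+\bar G.$$
On $E^c$, the conditional size is at most $k\le B_\delta\le\bar s-a+\bar G+2B_\delta$. The expected size is thus at most $\bar s-\alpha+c+3\eta$.

If $c>\alpha/4$ or $\eta>\alpha/2$, the size is at most $k\le4k(c+\eta)/\alpha$. In all cases, it is at most $\bar s-\alpha+4k(c+\eta)/\alpha$. Insert (15) and average over $\mathcal D_t$.

**Proof of (ii).** Let $Q$ be the mixed experiment in which each instance draws the posterior $e_1$ or $(1/3,2/3,0,\dots,0)$ with probability $1/2$ each. Single annotations have the same law under $Q$ and $P$.

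For a doubly annotated instance, the hidden label pairs $(1,1),(1,2),(2,1),(2,2)$ have likelihood ratios $\frac54,\frac12,\frac12,2$. Applying the kernel preserves the upper bound $2$. Hence
$$Q(2\in C(X))\le2^m\,P(2\in C(X)).$$
Under $Q$, the test instance has Bayes label $2$ with probability $1/2$, independently of $C(X)$. Lemma B.1 gives $Q(2\in C(X))\ge1-2\alpha$. Validity at $P$ gives $P(1\in C(X))\ge1-\alpha$. Adding the inclusion probabilities of labels $1$ and $2$ under $P$ proves the claim. ∎

### A.8 Proof of Proposition 4.8

We have $\hat F(t)\le\alpha$ for every $t<t_\alpha$. By Theorem C.5, with probability at least $1-\zeta$,
$$\mathbb P_X\big(\max\nolimits_j\hat f_j(X)<t_\alpha\big)\le\alpha+\sqrt{\frac{\log(2/\zeta)}{2m}}.$$
At every $x$ whose top score is at least $t_\alpha$, we have $\Gamma_\delta(x)\subseteq C_{\rm FK}(x)$. If $y^*_x\notin\Gamma_\delta(x)$, then Lemma B.2 and Pinsker's inequality give $\operatorname{KL}(f^*(x)\|\hat f(x))>\delta^2/2$. By Markov's inequality, this happens with probability at most $2\mathcal R(\hat f)/\delta^2$. ∎

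## Appendix B: Auxiliary Results

Let $\phi:\mathcal X\times[0,1]\to\mathcal M$ be measurable. In the *mixed experiment*, every instance, including the test instance, draws its own $X\sim P_X$ and an independent uniform $\xi$. Its annotation law and Bayes label are $\phi(X,\xi)$. Each instance in the dataset then receives a prescribed number of independent annotations from its law.

**Lemma B.1.** *If $P_X$ is atomless and $C$ is valid, then $C$ misses the Bayes label of the test instance with probability at most $\alpha$ in the mixed experiment.*

*Proof.* Partition $\mathbb R^d$ into dyadic cubes of side $2^{-j}$, and attach an independent uniform variable $\xi_I$ to each cube $I$. For every realization of these variables, the map $x\mapsto\phi(x,\xi_{I(x)})$ defines a distribution in the model, where $I(x)$ is the cube containing $x$. The miscoverage is at most $\alpha$ for each realization, and hence on average.

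Condition on the $n+1$ feature vectors. If they lie in distinct cubes, the averaged experiment and the mixed experiment have the same conditional law. The miscoverage in the mixed experiment is thus at most $\alpha$ plus the probability that two feature vectors share a cube. As $j\to\infty$, this probability decreases to the probability that two of them coincide, which is zero. ∎

**Lemma B.2.** *Let $h=\hat f(x)-f^*(x)$. Suppose that $y^*_x\notin\Gamma_\delta(x)$, or that $\operatorname{gap}(x)>2\delta$ and $|\Gamma_\delta(x)|\ge2$. Then $\|h\|_1>\delta$ and $\|h\|_2^2>\delta^2/2$.*

*Proof.* In the first case, let $y$ maximize $\hat f(x)$. In the second, take any $y\in\Gamma_\delta(x)\setminus\{y^*_x\}$. Either way, $h_y-h_{y^*_x}>\delta$, which implies both bounds. ∎

## Appendix C: External Results

**Theorem C.1** (Bertsekas and Shreve, 1978, Proposition 7.33). *Let $E$ be a metric space, $F$ a compact metric space, $D\subseteq E\times F$ closed, and $h:D\to\mathbb R$ continuous. There is a Borel map that assigns to each $z$ in the projection of $D$ a minimizer of $h(z,\cdot)$ over $\{v:(z,v)\in D\}$.*

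**Theorem C.2** (Hoeffding, 1963, with the standard maximal inequality). *Let each of $A_1,\dots,A_R$ be an average of $m$ independent variables with values in an interval of length $2B$. Then $D=\max_r|A_r-\mathbb EA_r|$ satisfies $\mathbb P(D>z)\le2R\,e^{-mz^2/(2B^2)}$ for $z>0$, and $\mathbb ED\le B\sqrt{2\log(2R)/m}$.*

**Theorem C.3** (Stone, 1977). *There is a sequence of regression estimators on $\mathbb R^d$ whose expected $L_1(P_X)$ error tends to zero for every distribution with bounded response.*

**Theorem C.4** (Shalev-Shwartz and Ben-David, 2014, Theorem 26.3 and Lemma 26.9). *The expected excess risk of an empirical risk minimizer is at most twice the expected Rademacher complexity of the loss class. Applying a $\rho$-Lipschitz function at each sample point multiplies the Rademacher complexity by at most $\rho$.*

**Theorem C.5** (Massart, 1990). *The empirical distribution function $\hat F$ of $m$ independent draws from $F$ satisfies $\mathbb P(\sup_t|\hat F(t)-F(t)|>z)\le2e^{-2mz^2}$ for $z>0$.*

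**Lemma C.6** (Pinsker's inequality; Tsybakov, 2009, Lemma 2.5). *Probability measures $P$ and $Q$ satisfy $\operatorname{KL}(P\|Q)\ge2\operatorname{TV}(P,Q)^2=\frac12\|P-Q\|_1^2$.*
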